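\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\LARGE \bf Single module identifiability under sensor noise\\ in acyclic and anchored dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-based identifiability conditions for dynamic networks count unmeasured disturbances as excitation, but they assume perfect sensors. We determine which disturbances still count when the measurements contain noise of unknown spectrum. The topology is known, all disturbances and sensor noises are mutually uncorrelated, and every feedback loop, if there is any, passes through an externally excited node that satisfies a local condition. In this setting a module is generically globally identifiable if and only if the disjoint-path condition holds after an explicit set of masked disturbances has been removed. No bound on the order of competing models is needed. The positive result covers almost all stable models, and almost all rational models whose disturbance orders increase sufficiently fast along the network.
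\end{abstract}

\section{Introduction}
A module in a dynamic network can be estimated only if the data distinguish it from other candidates. Building on \cite{weertsAut}, Weerts, Van den Hof and Dankers \cite{weerts} characterized this property by counting disjoint paths from the excitations to the inputs of a node. An attractive feature of their condition is that an unmeasured disturbance is as useful as a reference signal. Related conditions are available for subnetworks and for partial measurement \cite{hendrickx,shi1,shi2}.

Using disturbances in this way presupposes that node signals are recorded without error. Sensor noise leaves the response to a reference signal intact, but it changes the spectrum, which is where the information from disturbances resides. Already for two nodes this destroys identifiability. Anderson and Deistler \cite{AD} used causality to describe the remaining ambiguity, and multivariable input-output systems were treated in \cite{GA,AG}.

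For networks, the closest work is that of Dankers et al. \cite{dankers}, who obtain consistent estimates when suitable instrumental variables are present. Sufficient graphical conditions for recovering modules by rational operations on the spectrum, in the presence of latent processes, are given in \cite{reiter}. Static networks with measurement error have been studied under assumptions such as non-Gaussianity \cite{yang}. We are not aware of a necessary and sufficient topological condition for a module in a dynamic network with sensor noise.

This paper gives such a condition for uncorrelated noise sources. It applies to all acyclic networks, and to networks in which each loop contains an \emph{anchor}, for instance an excited node with an exact sensor. The locations of the other excitations, the disturbances and the noisy sensors are arbitrary. Sensor noise turns out to disqualify only certain disturbances, at nodes with one or two outgoing modules. Once these are removed, the condition of \cite{weerts} is again necessary and sufficient, in a generic sense. The result includes modules that cannot be determined from the spectrum at any single frequency.

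Section \ref{sec:pre} gives the setup. Section \ref{sec:ext} shows how much of the network transfer function is determined by noisy measurements. The path-based condition is stated in Section \ref{sec:path}, and its scope is discussed in Section \ref{sec:disc}. The main proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Network setup}
Consider a known directed graph without self-loops on $V=\{1,\dots,L\}$. The module $G_{ji}$ belongs to the edge $i\to j$. We call $i$ a parent of $j$, and $j$ a child of $i$. The set of parents of $j$ is $\Y_j$, and a node without children is a \emph{sink}. The node signals $w$ and their measurements $\tilde w$ satisfy
\begin{equation}
w=Gw+r+v,\qquad \tilde w=w+s.
\end{equation}
Three subsets of $V$ are given:
\begin{itemize}
\item the \emph{excited} nodes $\Rr$, where a known signal $r_k$ enters;
\item the \emph{disturbed} nodes $\B$, where a disturbance $v_k$ enters;
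\item the nodes $\Ss$ that have sensor noise $s_k$.
\end{itemize}
All other entries of $r,v,s$ are zero. The processes $v_k,s_k$ are stationary, mutually uncorrelated, and uncorrelated with $r$. A reference that enters through unknown filters can be represented by an additional excited node with an exact sensor. We write $\U=\Rr\cup\B$.

Transfer functions and spectra are written in the delay variable $\lambda=z^{-1}$. They are analytic near the unit circle and have real Laurent coefficients. A function is \emph{causal} if it is analytic near the closed unit disc, so this term includes stability. The adjoint is $f^*(\lambda)=f(1/\lambda)$, combined with transposition for matrices.

\begin{definition}[network model set]
The set $\M$ consists of all $M=(G,\Phi,D)$ such that
\begin{itemize}
\item every module is causal, and $T=(I-G)^{-1}$ is causal;
\item the spectrum of $v$ is $\Phi=\mathrm{diag}(\phi_k)$, with $\phi_k$ positive on the circle for $k\in\B$ and zero otherwise;
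\item the spectrum $D$ of $s$ is diagonal, with entries that are positive on the circle for $k\in\Ss$ and zero otherwise. \hfill$\Box$
\end{itemize}
\end{definition}

Direct feedthrough is allowed, and the functions need not be rational. We use the supremum norm on the circle, in which $\M$ is an open subset of a linear space. The unit vectors are $e_k$, and
\[
P=I-G,\qquad t_k=Te_k,\qquad u_k=t_k-e_k.
\]

\subsection{Identifiability}
The second-order properties of $(\tilde w,r)$ provide the columns $t_k$, $k\in\Rr$, and the spectrum $T\Phi T^*+D$. Accordingly, $M$ and $M'$ are \emph{equivalent} if
\begin{equation}\label{eq:equiv}
t'_k=t_k\quad(k\in\Rr),\qquad T'\Phi'T'^*=T\Phi T^*+\Delta,
\end{equation}
where $\Delta=D-D'$.

\begin{definition}\label{def:id}
Module $G_{ji}$ is \emph{globally identifiable at $M$} if $G'_{ji}=G_{ji}$ for every $M'\in\M$ equivalent to $M$. It is \emph{generically globally identifiable} if this holds for a dense set of $M\in\M$. \hfill$\Box$
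\end{definition}

Theorem \ref{thm:main} will show that density here implies identifiability at almost all models.

For $U,Y\subseteq V$, let $\ell(U,Y)$ be the largest number of vertex-disjoint paths from $U$ to $Y$. A single node counts as a path.

\begin{proposition}[from \cite{woude,hendrickx}]\label{prop:rank}
If the modules are regarded as independent indeterminates, the submatrix $T_{Y,U}$ has rank $\ell(U,Y)$. \hfill$\Box$
\end{proposition}

For exact sensors, and for the networks considered below, the condition of \cite{weerts} for $G_{ji}$ reads
\begin{equation}\label{eq:old}
\ell(\U,\Y_j)>\ell(\U,\Y_j\setminus\{i\}).
\end{equation}

\section{Extension to noisy sensors}\label{sec:ext}
Condition \eqref{eq:old} is no longer sufficient when sensors are noisy.

\begin{example}\label{ex:one}
Take the graph of \cite[Example 1]{weerts}, with edges $2\to3$, $1\to4$, $2\to4$ and $3\to4$. Let $\Rr=\emptyset$, $\B=\{1,2\}$ and $\Ss=V$. Both $G_{41}$ and $G_{32}$ satisfy \eqref{eq:old}. Now replace $(G_{41},\phi_1)$ by $(\tau G_{41},\phi_1/\tau)$, with a constant $\tau$ close to 1. Only the diagonal of $T\Phi T^*$ changes, and $D$ can absorb this change. Hence $G_{41}$ is not identifiable. \hfill$\Box$
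\end{example}

We first specify the loops that are allowed. An excited node $f$ is an \emph{anchor} if $f\notin\Ss$, or if
\begin{equation}\label{eq:anchor}
(\{f\}\cup\Y_f)\cap(\{c\}\cup\Y_c)\cap\Ss=\{f\}
\end{equation}
for every child $c$ of $f$. In particular, an excited node is an anchor if it lies on no loop of length two and shares no parent with any of its children, even when all sensors are noisy.

\begin{assumption}\label{ass}
Every directed loop contains an anchor. \hfill$\Box$
\end{assumption}

Let $F$ be the set of anchors that lie on loops. The \emph{opened network} is formed as follows. For each $f\in F$, add a node $f^+$ that is excited, undisturbed and exactly measured. Let the modules that left $f$ leave $f^+$ instead, and declare the sensor of $f$ exact. The resulting graph is acyclic.

\begin{proposition}\label{prop:open}
Let Assumption \ref{ass} hold, and let all modules of $M$ be nonzero. Then $M,M'\in\M$ are equivalent if and only if $\Delta$ vanishes on $F$ and their opened networks are equivalent. \hfill$\Box$
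\end{proposition}

From now on, the nodes of the opened network are numbered so that parents precede their children. Let $\K$ be the field of quotients of causal functions.

\begin{definition}[rich model]\label{def:rich}
A model is \emph{rich} if it is of one of the following types.
\begin{enumerate}
\item[I.] The adjoints of the modules and the spectra $\phi_k$, $k\in\B$, are algebraically independent over $\K$.
\item[II.] The modules are rational, of any prescribed orders $\ge1$ with sum $\nu$, and their coefficients lie outside a set of Lebesgue measure zero. The spectra $\phi_k$, $k\in\B$, are rational and satisfy
\begin{equation}\label{eq:growth}
\deg\phi_k\ge C\delta_k,\qquad \delta_k=\nu+\sum_{a\in\B,\ a<k}\deg\phi_a.
\end{equation}
\end{enumerate}
The null set and the constant $C$, which depends only on $L$, are specified in the appendix. \hfill$\Box$
\end{definition}

Neither type restricts the sensor noise. Almost all models are of type I, in the following sense borrowed from the theory of prevalence \cite{HSY}.

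\begin{proposition}\label{prop:prev}
There is a direction $\Psi$ such that every line $\{M+t\Psi:t\in\R\}$ contains only finitely many models that are not of type I. \hfill$\Box$
\end{proposition}

At a rich model, the response of the other nodes to any one disturbance is determined up to a single scalar factor.

\begin{theorem}\label{thm:col}
Let the graph be acyclic, let $M$ be rich, and let $M'$ be equivalent to $M$. For every disturbed node $k$ that is not a sink, there is a nonzero $\tau_k\in\K$ with
\[
u'_k=\tau_ku_k.
\]
\hfill$\Box$
\end{theorem}

\section{Path-based identifiability conditions}\label{sec:path}
It remains to decide which of the factors $\tau_k$ can differ from 1. This depends only on the graph and the sets $\Rr,\B,\Ss$.

\begin{definition}[masked node]\label{def:mask}
A node $a\in(\B\cap\Ss)\setminus\Rr$ is \emph{masked} if
\begin{enumerate}
\item every child of $a$ is disturbed, or is a sink in $\Ss$;
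\item $a$ has exactly one child, or it has exactly two children $c,d$, where $c$ is masked and $d$ is the only child of $c$;
\item $\ell(\U\setminus\{a\},\Y_j)<\ell(\U,\Y_j)$ for every child $j$ of $a$.
\end{enumerate}
The set of masked nodes is denoted by $\A$. \hfill$\Box$
\end{definition}

One first finds the masked nodes with one child, and then those with two. This takes $O(L)$ maximum-flow computations. Conditions 1) and 2) allow a change of $\tau_a$ to be hidden in other noise spectra. Condition 3) allows this change to be realized without adding edges.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, module $G_{ji}$ is generically globally identifiable in $\M$ if and only if
\begin{equation}\label{eq:main}
\ell(\U\setminus\A,\Y_j)>\ell(\U\setminus\A,\Y_j\setminus\{i\}).
\end{equation}
More precisely:
\begin{enumerate}
\item If \eqref{eq:main} holds, then $G_{ji}$ is globally identifiable at every rich model.
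\item If \eqref{eq:main} fails, then every $M$ in a nonempty open subset of $\M$ has equivalent models $M'$, arbitrarily close to $M$, with $G'_{ji}\ne G_{ji}$. If $M$ is rational, $M'$ can be chosen rational. \hfill$\Box$
\end{enumerate}
\end{theorem}

\begin{example}[Example \ref{ex:one} continued]
Node 1 is masked. Node 2 is not, because its child 3 is neither disturbed nor a sink. Therefore $\U\setminus\A=\{2\}$, and $G_{32}$ remains generically globally identifiable. \hfill$\Box$
\end{example}

When all nodes are disturbed, the condition can be checked by inspection.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold and let $\B=V$. Then condition 3) of Definition \ref{def:mask} says that $\Y_a\subseteq\Y_j$ for every child $j$ of $a$. Module $G_{ji}$ is generically globally identifiable if and only if no masked parent $a$ of $j$ satisfies $i\in\{a\}\cup\Y_a$. \hfill$\Box$
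\end{corollary}

In this case the masked nodes with one child form the unique minimal set of sensors that must be made exact in order to identify all modules.

\begin{example}
Let $L\ge4$, with an edge $i\to j$ for all $i<j$, and take $\Rr=\emptyset$ and $\B=\Ss=V$. At a fixed frequency, a Cholesky factorization of $T\Phi T^*+\Delta$ reproduces the data for every small real diagonal $\Delta$. It multiplies $G_{21}$ by $\phi_1/(\phi_1+\Delta_1)$. Thus no formula that uses the spectrum at one frequency, such as a ratio of cross-spectra with an instrument, recovers $G_{21}$.

Nevertheless, only the nodes $L-2$ and $L-1$ are masked. By Corollary \ref{cor}, all modules into the nodes $2,\dots,L-2$ are generically globally identifiable. Alternatives to these modules exist at each frequency, but they cannot be combined into a causal network. \hfill$\Box$
\end{example}

\section{Discussion on definition of identifiability}\label{sec:disc}
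Theorem \ref{thm:main} leaves two possibilities. The models at which $G_{ji}$ is not identifiable either meet every line in direction $\Psi$ in a finite set, or they contain an open set. Replacing ``dense'' by ``almost all'' in Definition \ref{def:id} therefore gives the same condition.

The condition is also unchanged if all models are required to be rational, as in \cite{weerts}, and generic is understood as dense. Indeed, models of type II are dense among rational models: perturb the modules, and then add $\epsilon(\lambda^{n_k}+\lambda^{-n_k})$ to $\phi_k$ with successively large $n_k$. We do not claim identifiability for almost all coefficients at disturbance orders that violate \eqref{eq:growth}, nor that the identifiable models form an open set.

Loops without an anchor and correlated noise sources are not covered. Neither is additional prior knowledge, such as known delays, bounded orders or white sensor noise.

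\section{Conclusions}
For networks with uncorrelated noise sources whose loops are anchored, generic identifiability of a module under sensor noise has an exact path-based characterization. The masked disturbances must be discarded, and all other disturbances remain valid excitations. Causality is the property that separates them from the sensor noise.

\appendix
\subsection{Proof of Proposition \ref{prop:prev}}
Assign distinct integers $m=1,\dots,n$ to the modules and the disturbed nodes. Let $\Psi$ have the entry $\exp(\lambda^m)$ for a module, the entry $\exp(\lambda^m)+\exp(\lambda^{-m})$ for a disturbance, and zero entries for $D$. Along the line, the functions in the definition of type I are $\theta_m+t\psi_m$, where $\psi_m-\exp(\lambda^{-m})\in\K$.

Distinct monomials in the functions $\exp(\lambda^{-m})$ have different exponential growth as $\lambda\downarrow0$, whereas elements of $\K$ are meromorphic at 0. Hence the $\psi_m$ are algebraically independent over $\K$. The field of functions meromorphic near the circle therefore has derivations $\partial_l$ over $\K$ for which $(\partial_l\psi_m)$ is the identity matrix. The determinant of $(\partial_l(\theta_m+t\psi_m))$ is a monic polynomial in $t$. Outside its at most $n$ roots, the Jacobian criterion gives algebraic independence. \hfill$\Box$

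\subsection{Proof of Proposition \ref{prop:open}}
Suppose that \eqref{eq:equiv} holds, and put $X=P'T$. Multiplying by $P'$ on the left and $P^*$ on the right gives
\[
\Phi'(PT')^*=X\Phi+P'\Delta P^*.
\]
Let $f\in F\cap\Ss$. Since $t'_f=t_f$, we have $PT'e_f=Xe_f=e_f$. For a child $c$ of $f$, entry $(f,c)$ and \eqref{eq:anchor} then yield
\[
X_{fc}\phi_c=\Delta_fG_{cf}^*.
\]
If some child is undisturbed, $\Delta_f=0$. Otherwise use $(XP)_{ff}=X_{ff}=1$ to obtain
\[
0=\sum_cX_{fc}G_{cf}=\Delta_f\sum_cG_{cf}G_{cf}^*/\phi_c.
\]
The last sum is not identically zero, so again $\Delta_f=0$. Thus $\Delta$ vanishes on $F$.

Let $G^0$ be $G$ with the columns in $F$ set to zero, and put
\[
T^0=(I-G^0)^{-1},\qquad J=T^0P=I-T^0(G-G^0).
\]
Then $T^0=JT$, and $J^{-1}$ has the columns $e_k$ for $k\notin F$ and $t_f$ for $f\in F$. Consequently, $J'=J$ holds if and only if the responses to $r_f$, $f\in F$, agree. It also holds if and only if the opened networks have the same responses $T^0Ge_f$ to the nodes $f^+$. When $J'=J$ and $\Delta$ vanishes on $F$, we have $J\Delta J^*=\Delta$. Multiplication by $J$ and $J^*$ then converts \eqref{eq:equiv} into the same equations for $T^0$, and conversely. \hfill$\Box$

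\subsection{Proof of Theorem \ref{thm:col}}
\textbf{Generic modules:}
The proofs involve finitely many nonzero polynomials in the modules and their adjoints, regarded as independent indeterminates. They are minors and entries of kernel vectors of matrices determined by the graph and by subsets of nodes. At a model of type I, none of them vanishes identically in $\lambda$. For type II we impose this as a condition. It excludes a null set, since the pair $(G_{ji}(1/2),G_{ji}(2))$ ranges over a set with nonempty interior.

Call the poles, the zeros and the reciprocals of the zeros of a module its \emph{marked points}. For type II we also require that all marked points are finite, nonzero and distinct. Finally, if one of the above polynomials involves neither a given module nor its adjoint, it must not vanish at a marked point of that module. These conditions again exclude a null set.

\textbf{Simple functions:}
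We use induction over the nodes, and the following terminology at node $k$.
\begin{itemize}
\item For type I, a function is \emph{$k$-simple} if it lies in the field generated by $\R(\lambda)$, the modules, the functions $\phi_a,\tau_a$ with $a<k$, and their adjoints. The induction will show that this field is contained in
\[
\K_k=\K(G^*,\phi_a:a<k),
\]
over which $\phi_k$ is transcendental when $k\in\B$.
\item For type II, a function is \emph{$k$-simple} if it is rational of degree at most $\kappa\delta_k$. Here $\kappa$ denotes a constant that depends only on $L$ and may increase from line to line. Finitely many such constants occur, none depends on $C$, and $C$ is chosen large compared with all of them.
\end{itemize}
In both cases, a bounded number of arithmetic operations and adjoints preserves simplicity, and $\phi_k$ is not $k$-simple for $k\in\B$.

Let $\B_0$ be the set of disturbed nodes that are not sinks. For $k\in\B_0$ we prove that $u'_k=\tau_ku_k$, that
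\begin{equation}\label{eq:tau}
\phi'_k\tau_k=\phi_k+h_k
\end{equation}
with a $k$-simple $h_k$, and that $\tau_k$ and $\phi'_k$ are $(k+1)$-simple. Put
\[
\rho_k=\phi_k-\phi'_k\tau_k\tau_k^*.
\]

\textbf{Induction step:}
Both $T$ and $T'$ are lower triangular with unit diagonal. The part of column $k$ of the spectral equation \eqref{eq:equiv} below the diagonal is
\begin{equation}\label{eq:column}
\phi'_ku'_k=\phi_ku_k+q,\quad q=\sum_{a\in\B_0,\ a<k}\rho_aT_{ka}^*\,u_a|_{>k}.
\end{equation}
Here $|_{>k}$ sets the entries with index at most $k$ to zero. The vector $q$ is $k$-simple. Let $x\wedge y$ denote any fixed $2\times2$ minor of $[x\ y]$, and put $m=u'_k\wedge u_k$. This function is causal, and \eqref{eq:column} gives
\begin{equation}\label{eq:wedge}
\phi_km=-u'_k\wedge q,\qquad \phi'_km=q\wedge u_k.
\end{equation}

Suppose $m\ne0$. For type I, the first equation contradicts the transcendence of $\phi_k$ over $\K_k$.

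For type II, write $\deg\phi_k=2n$, so that $\phi_k$ has $n$ poles in the open disc. By the first equation, $m$ has at least $n-\kappa\delta_k$ zeros there. By the second, $\phi'_k$ is meromorphic in the disc. Being positive on the circle, it has equally many zeros and poles in the disc. Hence $m$ has at most $\deg(q\wedge u_k)\le\kappa\delta_k$ zeros there, which contradicts \eqref{eq:growth}.

All these minors therefore vanish. Since $u_k\ne0$, we obtain $u'_k=\tau_ku_k$ with $\tau_k\in\K$. Then $q=h_ku_k$ with a $k$-simple $h_k$, which proves \eqref{eq:tau}. As $\phi_k$ is not $k$-simple, $\tau_k\ne0$. Moreover,
\begin{equation}\label{eq:next}
\phi'_k=(\phi_k+h_k)/\tau_k,\qquad \tau_k^*=(\phi_k+h_k^*)/\phi'_k.
\end{equation}
For type I, both functions lie in $\K_{k+1}$, which completes the step.

For type II, $\tau_k$ has at most $\kappa\nu$ poles in the closed disc, because $\tau_ku_k$ is causal. The function $\phi'_k$ is meromorphic near the closed disc and self-adjoint, so it is rational. By \eqref{eq:next} it has at most $\kappa\delta_{k+1}$ zeros in the disc, and equally many outside. Thus $\phi'_k$ and $\tau_k$ are $(k+1)$-simple. \hfill$\Box$

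\subsection{Properties of the factors}
\begin{lemma}\label{lem}
In the situation of Theorem \ref{thm:col}, let $k\in\B_0$.
\begin{enumerate}
\item[a.] If $\tau_k\ne1$, then $k\in\Ss$ and $\rho_k$ is not $k$-simple.
\item[b.] If $\tau_k\ne\tau_k^*$, then $\tau_k$ is not $k$-simple.
\item[c.] If $\tau_k=\tau_k^*$, then $\tau_k$ is rational and $1$-simple. Its poles are common zeros of the entries of $u_k$ in the closed disc, or reciprocals of such zeros.
\end{enumerate}
\end{lemma}

\emph{Proof:} We omit the index $k$. We first show that, for $k$-simple $\alpha$ and $\beta$,
\begin{equation}\label{eq:rigid}
\tau(\phi+\beta)=\phi+\alpha\quad\Longrightarrow\quad\tau=1.
\end{equation}
For type I this follows from transcendence.

For type II, the function $\phi+\beta$ has at least $n-\kappa\delta_k$ zeros in the closed disc, where $\deg\phi=2n$. If $\beta=\beta^*$, this follows from its degree and the symmetry of its zeros. If $\beta\ne\beta^*$, it is real at no more than $\kappa\delta_k$ points of the circle. For small real $\epsilon\ne0$, the function $\phi+\beta+\epsilon$ then has no zero on the circle, and its winding number is at most $\kappa\delta_k$ in absolute value. It has at least $n-\kappa\delta_k$ poles in the disc. The argument principle and the limit $\epsilon\to0$ give the claim. If $\alpha\ne\beta$, it follows that $1-\tau=(\beta-\alpha)/(\phi+\beta)$ has more poles in the closed disc than causality of $\tau u$ permits. This proves \eqref{eq:rigid}.

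By \eqref{eq:next}, $\tau(\phi+h^*)=\phi-\rho$. So a $k$-simple $\rho$ implies $\tau=1$. If $k\notin\Ss$, diagonal entry $k$ of \eqref{eq:equiv} gives
\[
\phi'=\phi+\sum_{a\in\B_0,\ a<k}\rho_aT_{ka}T_{ka}^*.
\]
Then \eqref{eq:tau} and \eqref{eq:rigid} again imply $\tau=1$. This proves a.

Part b follows from $(\tau^*-\tau)\phi=\tau h^*-\tau^*h$. In part c, reflection in the circle makes $\tau$ meromorphic on the sphere, and causality of $\tau u$ locates its poles and bounds their multiplicities. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}
All source sets in Definition \ref{def:mask} and in \eqref{eq:main} contain $F$. A path from such a set can be shortened to start at its last node in $F$, if it has one. Opening the network therefore changes none of the path counts, and it leaves $\A$ unchanged. By Proposition \ref{prop:open} we may work with the acyclic opened network. The models constructed in the necessity part have small modules, so closing their loops preserves stability.

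\textbf{Sufficiency:}
Let $M$ be rich and let $M'$ be equivalent to it. Put $A=\{k\in\B_0:\tau_k\ne1\}$. By Lemma \ref{lem} and \eqref{eq:equiv}, $A\subseteq(\B\cap\Ss)\setminus\Rr$. We show that the nodes of $A$ satisfy the three conditions of Definition \ref{def:mask}, with $A$ in the role of the masked set.

\emph{Conditions 1) and 2).} Fix $a\in A$. Let $H_a$ be the span, over the functions meromorphic near the circle, of the following matrices with $k>a$:
\[
t_kt_k^*\ (k\in\B),\quad e_ke_k^*\ (k\in\Ss),\quad e_kt_k^*,\ t_ke_k^*\ (k\in A).
\]
Restricting \eqref{eq:equiv} to the rows and columns after $a$ gives
\[
\sum_{b\in\B_0,\ b\le a}\rho_b\,(u_b|_{>a})(u_b|_{>a})^*\in H_a.
\]
If $u_au_a^*\notin H_a$, there is a linear functional, with coefficients polynomial in $G$ and $G^*$, that annihilates $H_a$ but not $u_au_a^*$. Applying it shows that $\rho_a$ is $a$-simple, contrary to Lemma \ref{lem}. Hence $u_au_a^*\in H_a$.

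Write $g_k=Ge_k$ and $p_k=e_k-g_k$. Since $Pu_a=g_a$, the matrix $g_ag_a^*$ lies in $PH_aP^*$. This space is spanned by the following matrices with $k>a$:
\begin{equation}\label{eq:gens}
\begin{gathered}
e_ke_k^*\ (k\in\B),\qquad p_kp_k^*\ (k\in\Ss\setminus A),\\
e_kg_k^*,\ g_ke_k^*\ (k\in A).
\end{gathered}
\end{equation}
The matrices $p_kp_k^*$ with $k\in A$ could be omitted because, by what was just proved, $g_kg_k^*$ is spanned by generators of larger index.

The generators \eqref{eq:gens} do not involve the modules leaving $a$. By genericity, the membership of $g_ag_a^*$ also holds when the modules and their adjoints are indeterminates. Comparing coefficients shows that $e_ce_d^*$ lies in the span of \eqref{eq:gens} for all children $c,d$ of $a$.

Expand $e_ce_d^*$ in these generators. Let $k$ be the smallest index, if there is one, at which a non-diagonal generator has a nonzero coefficient. Its off-diagonal entries in row and column $k$ cannot be cancelled by generators of larger index. A non-diagonal $p_kp_k^*$ has such entries in both the row and the column, which is impossible for $e_ce_d^*$. Therefore $k\in A$, node $k$ has a single child, and $\{c,d\}$ consists of $k$ and that child.

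For $c=d$ no such $k$ exists, so $c$ is disturbed or is a sink in $\Ss$. For $c<d$ such a $k$ must exist, so $c\in A$ and $d$ is its only child. This also excludes a third child of $a$. Conditions 1) and 2) follow.

\emph{Condition 3).} Fix a node $j$. Let $A_j=A\cap\Y_j$, and let $y$ be row $j$ of $G-G'$, restricted to $\Y_j$. From $Pt_b=P't'_b=e_b$ and Theorem \ref{thm:col},
\begin{equation}\label{eq:y}
y\,T_{\Y_j,\U\setminus A_j}=0.
\end{equation}
By condition 2), the columns of $T_{\Y_j,A_j}$ form a basis of the vectors supported on $A_j$.

Suppose that one of these columns lies in the span of the other columns of $T_{\Y_j,\U}$. Then the column space of $T_{\Y_j,\U\setminus A_j}$ contains a nonzero vector $x$ supported on $A_j$. Its entries can be chosen as polynomials in modules that do not enter $j$. By \eqref{eq:y}, $yx=0$.

If $j$ is the first child of $b\in A_j$, then $u'_b=\tau_bu_b$ gives $y_b=(1-\tau_b)G_{jb}$. If $b$ has children $c<j$, it gives
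\[
y_b=(1-\tau_b)G_{jb}-\tau_b(1-\tau_c)G_{jc}G_{cb}.
\]
Thus $yx=0$ becomes
\begin{equation}\label{eq:rel}
\sum_{b\in A_j}(1-\tau_b)G_{jb}\Bigl(x_b-\sum_{a\in A_j\cap\Y_b}\tau_aG_{ba}x_a\Bigr)=0.
\end{equation}
This equation is affine in each $\tau_b$. Take the largest $b\in A_j$ with $\tau_b\ne\tau_b^*$. By Lemma \ref{lem}, every other function in \eqref{eq:rel} is $b$-simple, while $\tau_b$ is not. The coefficient of $\tau_b$ is therefore zero, and the equation remains true if $\tau_b$ is replaced by 2. Repeating this, we may assume that every factor in \eqref{eq:rel} differs from 1 and has the properties in Lemma \ref{lem}c.

Let $b$ be the smallest index with $x_b\ne0$. Its term in \eqref{eq:rel} is $(1-\tau_b)G_{jb}x_b$. For type I, this contradicts the algebraic independence of the modules over $\R(\lambda)$, since $G_{jb}$ occurs in no other term.

For type II there are two cases. If $\tau_b$ is constant, this term has a pole at each pole of $G_{jb}$. If $\tau_b$ is not constant, the entries of $u_b$ have a common zero $z$ such that $\tau_b$ has poles at $z$ and $1/z$. Different modules have no common zero, so $j$ is the only child of $b$, and $G_{jb}(z)=0$. The term then has a pole at $1/z$, and $\tau_b$ occurs in no other term. In both cases the pole is a marked point of $G_{jb}$, at which all other terms are finite. This contradicts \eqref{eq:rel}.

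By Proposition \ref{prop:rank}, condition 3) holds. Hence $A\subseteq\A$, and \eqref{eq:y} gives $yT_{\Y_j,\U\setminus\A}=0$. Under \eqref{eq:main}, row $i$ of this matrix lies outside the span of the other rows. Therefore $y_i=0$, that is, $G'_{ji}=G_{ji}$. Rich models are dense by Proposition \ref{prop:prev}.

\textbf{Necessity:}
Let $a\in\A$ and let $d$ be its last child. Then $d\notin\A$. Indeed, $d$ is the only child of some masked node. For every child $n$ of $d$, that node and $d$ have proportional columns in $T_{\Y_n,\U}$, so $d$ violates condition 3). If $a\notin\Y_j$, the column $T_{\Y_j,a}$ is a multiple of $T_{\Y_j,d}$, and $d$ is either a sink or belongs to $\U\setminus\A$. Thus the matrices $T_{\Y_j,\U\setminus\A}$ and $T_{\Y_j,\U\setminus(\A\cap\Y_j)}$ have the same left kernel.

For every masked $b$ and every child $n$ of $b$, condition 3) provides a row vector $\eta^{n,b}$ with
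\begin{equation}\label{eq:eta}
\eta^{n,b}\,T_{\Y_n,\U}=e_b^{\top}.
\end{equation}
The left kernel of $T_{\Y_j,\U\setminus\A}$ is spanned by the vectors $\eta^{j,b}$, $b\in\A\cap\Y_j$, together with a basis of the left kernel of $T_{\Y_j,\U}$. Choose all these vectors as rational functions of the modules. If \eqref{eq:main} fails, one of them has a nonzero entry $i$.

Choose small nonzero constant modules at which all denominators and all nonzero entries of these vectors are nonzero. Consider the open set of models whose modules are so close to these constants that the same holds throughout the closed disc, and that no module vanishes there. On this set all the vectors are causal. Fix a model $M$ in it. With $X=P'T$, equivalence means
\begin{equation}\label{eq:X}
Xe_k=e_k\quad(k\in\Rr),\qquad \Phi'=X\Phi X^*+P'\Delta P'^*.
\end{equation}

If a vector in the left kernel of $T_{\Y_j,\U}$ has a nonzero entry $i$, subtract a small multiple of it from row $j$ of $G$. Then \eqref{eq:X} holds with $\Phi'=\Phi$ and $\Delta=0$, and $G_{ji}$ changes.

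Otherwise $\eta^{j,a}_i\ne0$ for some masked parent $a$ of $j$. Choose such an $a$ with a single child if possible. Let $Q$ consist of $a$ and its children. We first change the isolated network on $Q$ without changing its cross-spectra. Let $\tau\ne1$ be a constant close to 1.

If $Q=\{a,d\}$, take $G'_{da}=\tau G_{da}$ and $\phi'_a=\phi_a/\tau$, as in \cite{AD}. If $Q=\{a,c,d\}$, the three cross-spectra are
\[
G_{ca}\phi_a,\qquad T_{da}\phi_a,\qquad T_{da}G_{ca}^*\phi_a+G_{dc}\phi_c.
\]
Expand
\[
\psi=\log\Bigl(1+(1-\tau)\frac{T_{da}G_{ca}^*\phi_a}{G_{dc}\phi_c}\Bigr)=\sum_{t\in\mathbb Z}\psi_t\lambda^t,
\]
and put $\sigma=\sum_{t<0}\psi_t(\lambda^t+\lambda^{-t})$. Then $\sigma$ is self-adjoint and $\psi-\sigma$ is causal. The choices
\begin{gather*}
G'_{ca}=\tau G_{ca},\qquad G'_{dc}=G_{dc}\exp(\psi-\sigma),\\
G'_{da}=\tau T_{da}-G'_{dc}G'_{ca},\\
\phi'_a=\phi_a/\tau,\qquad \phi'_c=\phi_c\exp(\sigma)
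\end{gather*}
preserve all three cross-spectra. In either case, the changes on the diagonal are absorbed by the sensor noise at the masked nodes of $Q$, and at $d$ by its disturbance or its sensor noise. All changes tend to zero as $\tau\to1$, so the spectra remain positive.

Let $I+Z$ be the matrix $X$ of this change of the isolated network. In the full network, subtract
\[
\sum_{b\in Q\cap\Y_n}Z_{nb}\,\eta^{n,b}
\]
from row $n$ of $G$, for each child $n$ of $a$. By \eqref{eq:eta}, the columns of $X$ indexed by $\U$ equal those of $I+Z$, with $Z$ extended by zeros. For $b\in Q\setminus\{d\}$, all paths from $b$ to $\Y_n$ stay in $Q$. Hence the new modules within $Q$ are those of the isolated network.

Furthermore, $\Delta$ is supported on nodes of $Q$ that have no children outside $Q$. The right-hand side of the second equation in \eqref{eq:X} therefore differs from $\Phi$ only in the block $Q$, where it agrees with the isolated network. So \eqref{eq:X} holds.

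By the choice of $a$, the change in $G_{ji}$ is $-Z_{ja}\eta^{j,a}_i$. If $j$ is the first child of $a$, then $Z_{ja}=(1-\tau)G_{ja}$. Otherwise $Z_{ja}=(1-\tau)(T_{da}-G'_{dc}G_{ca})$, where the second factor tends to $G_{da}$ as $\tau\to1$. In both cases $G'_{ji}\ne G_{ji}$.

Finally, let $M$ be rational. In the three-node case, $G'_{dc}\phi'_c$ is rational and $G'_{dc}$ is causal. The self-adjoint function $\phi'_c$ is thus meromorphic in the disc, and hence rational. It follows that $G'_{dc}$ is rational too. All other operations in the construction preserve rationality. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}
Here $\U=V$, so $\ell(\U,\Y_j)=|\Y_j|$. After $a\in\Y_j$ is removed from the sources, this number is still attained exactly when $a$ has a parent outside $\Y_j$. This proves the first statement.

In the opened network, $T_{\Y_j,\U}$ has full row rank, and the solution $\eta^{j,a}$ of \eqref{eq:eta} is row $a$ of $P$. Its support is $\{a\}\cup\Y_a$. The second statement follows from the description of the left kernel below \eqref{eq:eta}. \hfill$\Box$

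\end{document}
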